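# Resonance and Sharp Tail Estimates in Max-Product and Max-Plus Systems with Markovian Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the tail of the state of a Max-Product system with Markovian jumps. The chain is finite, irreducible and aperiodic, the input is bounded away from zero and infinity, and some moment of the free system decays exponentially. With no assumption on the structure of the matrices, the state is either bounded or has a tail of order $z^{-\kappa}\ell(\ln z)$. Here $\kappa$ is the order at which moment stability is lost, and $\ell(k)$ is the $\kappa$-th moment of the free system at time $k$. When the zero pattern of the matrices does not depend on the mode, we compute $\ell$, allowing any dependence among the entries. In dimension $n$, it is of the order of a product of at most $\lfloor n/2\rfloor$ real powers of $k,\ \ln k,\ \ln\ln k,\dots$. Non-integer powers and iterated logarithms are caused by resonant bottlenecks, and all $\lfloor n/2\rfloor$ factors can occur in a line of $n$ machines. For Max-Plus systems, these results give the delay quantiles up to an additive constant. An example shows that the product form can fail when the zero pattern depends on the mode.

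## 1. Introduction

The event times of production lines, queueing networks and other synchronized systems obey recursions which are linear in the Max-Plus algebra (Baccelli et al., 1992). If the processing times or the routes depend on a Markov chain, the result is a Max-Plus system with Markovian jumps. Kordonis, Maragos and Papavassilopoulos (2018) analyzed such systems by passing to the Max-Product algebra. They characterized the exponential decay of the mean norm by Lyapunov functions, and showed that it keeps the delays bounded in probability.

In this work we ask how large the bound on the delays has to be. Consider a Max-Product system driven by a finite, irreducible and aperiodic chain, with an input bounded away from zero and infinity. Suppose that some moment of the free system decays exponentially and that the matrix products are unbounded. Write the $\theta$-th moment of the free system as $\rho(\theta)^k\ell_\theta(k)$, with $\ell_\theta$ subexponential, and let $\rho(\kappa)=1$. We first show, for arbitrary matrices, that

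$$\sup_k P(\|x_k\|>z)\asymp z^{-\kappa}\,\ell_\kappa(\ln z). \tag{1}$$

We then obtain the main result. For $n\times n$ matrices with a common zero pattern,

$$\ell_\theta(k)\asymp k^{\beta_0}(\ln k)^{\beta_1}(\ln\ln k)^{\beta_2}\cdots \tag{2}$$

with at most $\lfloor n/2\rfloor$ factors. The exponents are given by an explicit recursion, and the bound on the number of factors is attained.

One might expect a factor $k^{h-1}$ when $h$ bottlenecks lie in series, as for a Jordan block. This fails when two successive bottlenecks *resonate*, that is, have comparable gains along every mode sequence. It happens, for instance, when a job needs the same time on two machines. A path can then move from one bottleneck to the other at any moment, and it chooses the moment most favourable for the machines in between. Its gain is an extreme value, governed by a tail of the form (1) for a smaller system. Each nested resonance thus adds a logarithm.

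Exponential tail bounds for stochastic Max-Plus systems were given by Chang (1996) and Liu et al. (1995). Lelarge (2008) found the logarithmic decay rate for event graphs and showed that dependence between processing times can affect it. For tandem queues, Foss (2007) obtained exact asymptotics in a regime where a single long service causes the delay. Ciucu and Mehri (2025) proved polynomial-exponential upper bounds for tandems. To our knowledge, two-sided estimates covering arbitrary resonances have not been given before.

A related class is that of ordinary linear recursions with random coefficients, whose power tails were found by Kesten (1973) and Goldie (1991). For $2\times2$ triangular matrices, Damek and Zienkiewicz (2018) and Damek and Matsui (2022) found logarithmic corrections. The principle that the correction is a critical moment at a time of order $\ln z$ appears in their work. We borrow the word resonance from Protasov and Jungers (2015). They, and Varney and Morris (2022), study non-integer worst-case growth in switched linear systems.

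The proofs are self-contained, but several ideas are borrowed. Lemmas 1 and 6 are versions of known facts on Gibbs measures (Feng and Lau, 2002; Barreira, 2006). Lemma 5 uses a disjoint occurrence bound in the spirit of van den Berg and Kesten (1985). The extreme value estimate in Proposition 3 parallels the theory of maximal segment sums (Iglehart, 1972; Karlin and Dembo, 1992).

### 1.1 Background

The symbol $\vee$ denotes the entrywise maximum. The Max-Plus and Max-Product matrix products are

$$(A\boxplus B)_{ij}=\max_l\,(A_{il}+B_{lj}),\qquad (A\boxtimes B)_{ij}=\max_l A_{il}B_{lj},$$

with entries in $\mathbb R\cup\{-\infty\}$ and $[0,\infty)$ respectively. Entrywise exponentiation maps the first to the second. A positive Max-Product entry $A_{ij}$ is viewed as the gain of an arc from $j$ to $i$. An entry of a product is then the largest gain of a path.

### 1.2 Notation

The norm of a nonnegative vector or matrix is its largest entry. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ which does not depend on words, times or levels. We write $f\asymp g$ if also $g\lesssim f$. Asymptotic formulas are meant for large arguments. A sequence is evaluated at a real $t>0$ by rounding $t$ up. We put $\ln_0k=k$ and $\ln_{j+1}k=\ln(\ln_jk)$.

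A *word* is a finite, possibly empty, sequence of modes, and $|w|$ is its length. A *subword* consists of consecutive letters. A set of words is *prefix-free* if none of its words is a proper prefix of another.

### 1.3 Problem Formulation

Throughout, $y_k$ is a stationary, irreducible and aperiodic Markov chain on $\{1,\dots,M\}$. A word $w$ is *admissible* if $p(w)=P(y_1\cdots y_{|w|}=w)$ is positive. Sums over words are restricted to admissible ones. Consider

$$x_{k+1}=\big(A(y_k)\boxtimes x_k\big)\vee b_k,\qquad x_k\in\mathbb R_+^n, \tag{3}$$

where the entries of $x_0$ and of all the inputs $b_k$ lie in a fixed compact subinterval of $(0,\infty)$. Put $\Phi(w)=A(w_{|w|})\boxtimes\cdots\boxtimes A(w_1)$ and

$$Q(z)=\sup_kP(\|x_k\|>z),\qquad Z_\theta(k)=\sum_{|w|=k}p(w)\|\Phi(w)\|^\theta\quad(\theta>0).$$

Thus $Z_\theta(k)=E\|x_k\|^\theta$ for the free system started at $\mathbf 1$. We define

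$$\rho(\theta)=\lim_k Z_\theta(k)^{1/k},\qquad \ell_\theta(k)=Z_\theta(k)/\rho(\theta)^k\quad\text{if }\rho(\theta)>0. \tag{4}$$

The limit exists by Fekete's lemma (see Section 2). Mean norm exponential stability is the condition $\rho(1)<1$.

**Assumption A.** We have $\rho(\eta)<1$ for some $\eta>0$, and $\|\Phi(w)\|$ is unbounded over admissible words.

If the second condition fails, the state of (3) is bounded by a constant. If it holds, then $\Phi_{ii}(v)>1$ for some $i$ and some $v$ with $vv$ admissible. Indeed, otherwise deleting loops of (mode, coordinate) pairs would bound the gain of every path. The powers of $v$ show that $\rho$ is positive and tends to infinity. By Hölder's inequality, $\ln\rho$ is convex. Hence Assumption A gives a unique $\kappa>\eta$ with $\rho(\kappa)=1$.

**Definition 1.** The system has *fixed support* if $A(1),\dots,A(M)$ have their zero entries in the same positions.

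This is the usual setting for stochastic event graphs. It allows reducible matrices and any dependence among the entries.

## 2. Max-Product Systems with Markovian Jumps

Section 3 will apply (1) after changes of measure. We therefore prove it in a setting which is closed under such changes.

**Definition 2.**

(i) A *weight* is a positive function $g$ on admissible words, equal to $1$ on the empty word, such that $g(uv)\asymp g(u)g(v)$ whenever $uv$ is admissible.

(ii) A *kernel* is a family of nonnegative functions $K_{ij}$, $1\le i,j\le d$, on nonempty words. They vanish on inadmissible words and satisfy, for all nonempty $u,v$,

$$K_{ij}(uv)\asymp\max_l K_{il}(u)K_{lj}(v). \tag{5}$$

The *norm* of the kernel is $F=\max_{i,j}K_{ij}$, with $F=1$ on the empty word.

The function $p$ is a weight, and so are products and real powers of weights.

Suppose that functions $\phi_{ij}$ satisfy (5) only for admissible $uv$. For modes $a,b$, put $K_{(a,i),(b,j)}(w)=\phi_{ij}(w)$ if $aw$ is admissible and $w$ ends in $b$, and put zero otherwise. This gives a kernel with the same norm on admissible words. Taking $\phi_{ij}=\Phi_{ji}$ shows that $\|\Phi\|$ is the norm of a kernel.

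The graph of a kernel has an arc from $i$ to $j$ if $K_{ij}$ is positive on some letter. A *class* is a strongly connected component containing a cycle. For any $i,j$ in a class we fix a *connector*, that is, a word of length at most $d$ on which $K_{ij}>0$. The restriction of $K$ to a class $C$ is again a kernel, and its quantities carry the subscript $C$.

Fix a kernel, any weight $p$, and $\theta>0$. Put

$$N_{ij}(k)=\sum_{|w|=k}p(w)K_{ij}(w)^\theta,\qquad Z(k)=Z_\theta(k)=\sum_{|w|=k}p(w)F(w)^\theta .$$

A dot in place of an index denotes the maximum over that index for $K$, and the sum for $N$. We have $Z\asymp\sum_{i,j}N_{ij}$, and (5) gives

$$N_{ij}(k+k')\asymp\sum_lN_{il}(k)N_{lj}(k'). \tag{6}$$

Thus $Z(k+k')\lesssim Z(k)Z(k')$. By Fekete's lemma, (4) defines $\rho$ and $\ell$ in this setting too, and $Z(k)\gtrsim\rho^k$. A class is *critical* if $\rho_C=\rho$.

**Lemma 1.** For every class $C$ and $i\in C$,

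$$Z_C(k)\asymp\sum_{j\in C}N_{ij}(k)\asymp\sum_{j\in C}N_{ji}(k)\asymp\rho_C^k. \tag{7}$$

Moreover, $\sum_{w\in\mathcal S}p(w)F_C(w)^\theta\rho_C^{-|w|}\lesssim1$, uniformly over prefix-free sets $\mathcal S$.

*Proof:* Let $\bar N_i=\sum_{j\in C}N_{ij}$. If the connector from $i$ to $j$ has length $l$, then (6) gives $\bar N_j(k)\lesssim\bar N_i(k+l)\lesssim\bar N_i(k)$. All row sums are therefore comparable to $Z_C$, and the same argument applies to column sums. Now (6) gives $Z_C(k+k')\asymp Z_C(k)Z_C(k')$. Fekete's lemma, applied in both directions, proves (7).

For the last statement we may assume that $\mathcal S$ is finite. Take $k$ larger than the lengths of its words. By the row sum estimate, the extensions of $w\in\mathcal S$ contribute at least $c\,p(w)F_C(w)^\theta\rho_C^{k-|w|}$ to $Z_C(k)$. Different words of $\mathcal S$ have different extensions, so (7) completes the proof. □

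The next lemma finds a long stretch which an optimal path spends in one class. When $L$ is proportional to $|w|$, the lengths of the two remaining pieces take only boundedly many values.

**Lemma 2.** Let $F(w)>0$, and let $L$ be an integer with $1\le L\le|w|/(2d+1)$. There is a factorization $w=uvu'$, with $|v|\ge L$ and with $|u|,|u'|$ positive multiples of $L$, such that

$$F(w)\lesssim K_{\cdot i}(u)\,K_{ij}(v)\,K_{j\cdot}(u') \tag{8}$$

for some $i,j$ in a common class.

*Proof:* Let $r$ be the remainder of $|w|$ modulo $L$. Cut $w$ at the positions $(2s-1)L$ and $2sL+r$, for $s=1,\dots,d$. Applying (5) at these cuts gives vertices $i_1,j_1,\dots,i_d,j_d$, each reachable from the previous one. There are at most $d$ strongly connected components, so some pair $i_s,j_s$ lies in one of them. This component is a class, since it contains a path of positive length. Merging the pieces on either side by (5) gives (8). □

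**Lemma 3.** Suppose that $\rho>0$.

(i) For every large $k$ there are vertices $i,j$ in a common critical class, and $k_1,k_2\ge1$ with $k_1+k_2\le k-\lfloor k/(2d+1)\rfloor$, such that

$$\ell(k)\lesssim\rho^{-k_1-k_2}N_{\cdot i}(k_1)N_{j\cdot}(k_2). \tag{9}$$

(ii) We have $\ell(k)\lesssim\ell(k')$ whenever $k'\ge k/2$.

*Proof:* Let $L=\lfloor k/(2d+1)\rfloor$. By Lemmas 1 and 2, $Z(k)$ is at most a constant times a sum of boundedly many terms

$$N_{\cdot i}(k_1)\,\rho_C^{\,k-k_1-k_2}\,N_{j\cdot}(k_2),\qquad i,j\in C,\quad k_1+k_2\le k-L.$$

A term with $\rho_C<\rho$ is at most $\rho^ke^{o(k)}(\rho_C/\rho)^L=o(\rho^k)$. Since $Z(k)\gtrsim\rho^k$, some term with a critical class satisfies (9).

Let $k'>k-L$ and $m=k'-k_1-k_2$. By (7), $N_{ij'}(m)\gtrsim\rho^m$ for some $j'$ in that class. If the connector from $j'$ to $j$ has length $l$, then

$$Z(k')\gtrsim Z(k'+l)\gtrsim N_{\cdot i}(k_1)\,\rho^m\,N_{j\cdot}(k_2)\gtrsim\rho^{k'}\ell(k).$$

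A bounded number of iterations covers all $k'\ge k/2$. For bounded $k$, use $\ell\gtrsim1$. □

In particular, $\ell(ct)\asymp\ell(t)$ for fixed $c>0$. Also, there is a constant $D$ such that $\ell(st)\lesssim s^D\ell(t)$ for all $s,t\ge1$.

We now turn to tails. Put

$$G(z)=\sum_{w:\,F(w)>z}p(w),$$

where the sum is over words of all lengths. For $z\ge1$, let $\mathcal M_z$ be the set of *minimal* words, namely those with $F(w)>z$ whose proper subwords all have $F\le z$.

**Lemma 4.** If $\rho(\eta)<1$ for some $\eta>0$, then $G(z)\asymp\sum_{w\in\mathcal M_z}p(w)$ for $z\ge1$.

*Proof:* Removing the last letter of $v\in\mathcal M_z$ shows that $F(v)\lesssim z$. Every word with $F>z$ has the form $uvu'$ with $v\in\mathcal M_z$. Then $z\lesssim F(u)\,z\,F(u')$, so $1\lesssim F(u)^\eta F(u')^\eta$. Hence

$$G(z)\lesssim\Big(\sum_{k\ge0}Z_\eta(k)\Big)^2\sum_{v\in\mathcal M_z}p(v).$$

The series converges, and the reverse inequality is immediate. □

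**Proposition 1.** Consider any kernel and weight $p$ such that $\rho(\eta)<1$ and $\rho(\kappa)=1$, where $0<\eta<\kappa$. Then $G(z)\asymp z^{-\kappa}\ell_\kappa(\ln z)$.

*Proof:* Take $\theta=\kappa$. We first treat a single class.

*Claim:* Every class satisfies the first estimate below. Every critical class satisfies the second, for all $i,j\in C$:

$$G_C(z)\lesssim z^{-\kappa}\quad(z>0),\qquad\sum_{v:\,K_{ij}(v)>z}p(v)\gtrsim z^{-\kappa}\quad(z\ge1). \tag{10}$$

The minimal words for $F_C$ are prefix-free, and $\rho_C\le1$. Lemmas 1 and 4 therefore give the first estimate for $z\ge1$. For $z<1$, use $G_C(z)\le z^{-\eta}\sum_kZ_\eta(k)$.

Now let $C$ be critical, and split $Z_C(k)$ according to whether $F_C(w)\le z$. If $F_C(w)>z$, then the shortest prefix $u$ with $F_C(u)>z$ satisfies $F_C(u)\lesssim z$. Since $Z_C\asymp1$, summing over the continuations of $u$ gives

$$1\lesssim Z_C(k)\lesssim z^{\kappa-\eta}Z_\eta(k)+z^\kappa G_C(z).$$

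Letting $k\to\infty$ shows that $G_C(z)\gtrsim z^{-\kappa}$. Adding connectors at both ends turns a word $w$ with $F_C(w)>0$ into a word $v$ with $K_{ij}(v)\gtrsim F_C(w)$ and $p(v)\asymp p(w)$. Each $v$ arises from boundedly many $w$. This proves the claim.

Put $t=\ln z$, and choose $c_1>0$ such that $F(w)\le e^{c_1|w|}$ for all $w$.

*Upper bound.* Words with $F>z$ have length greater than $t/c_1$. Those longer than $c_2t$ contribute at most $\sum_{k>c_2t}Z_\eta(k)$, which is $O(z^{-\kappa})$ if $c_2$ is large enough.

Apply Lemma 2 to the other words, with $L=\lfloor t/(c_1(2d+1))\rfloor$. There are boundedly many choices of $i,j$, $k_1=|u|$ and $k_2=|u'|$. Given $u,u'$, put $s=K_{\cdot i}(u)K_{j\cdot}(u')$. By (8), the middle word must satisfy $F_C(v)\gtrsim z/s$. By (10), the sum of $p(v)$ over such words is $O((s/z)^\kappa)$. Summing over $u,u'$ bounds the contribution of each choice by a constant times

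$$z^{-\kappa}N_{\cdot i}(k_1)N_{j\cdot}(k_2)\lesssim z^{-\kappa}Z(k_1+l+k_2)\lesssim z^{-\kappa}\ell(t).$$

Here $l$ is the length of the connector from $i$ to $j$, and the last step uses Lemma 3(ii).

*Lower bound.* Apply Lemma 3(i) with $k=\lfloor t/c_1\rfloor$. Take words $u,u'$ of lengths $k_1,k_2$ with $s=K_{\cdot i}(u)K_{j\cdot}(u')>0$. Then $s\le z$. For a suitable constant $c_3\ge1$, every $v$ with $K_{ij}(v)>c_3z/s$ gives $F(uvu')>z$. Since $k_1,k_2$ are fixed, different triples $(u,v,u')$ give different words. By (10) and (9),

$$G(z)\gtrsim z^{-\kappa}N_{\cdot i}(k_1)N_{j\cdot}(k_2)\gtrsim z^{-\kappa}\ell(k)\asymp z^{-\kappa}\ell(t).\qquad\square$$

**Proposition 2.** Under Assumption A, the system (3) satisfies $Q(z)\asymp z^{-\kappa}\ell_\kappa(\ln z)$.

*Proof:* Iterating (3) gives

$$\|x_k\|\asymp\max_{0\le j\le k}\|\Phi(y_{k-j}\cdots y_{k-1})\|.$$

By stationarity, the probability that this maximum exceeds $z$ increases with $k$. Its limit is at most $G(z)$. It is at least $\sum_{w\in\mathcal M_z}p(w)$, because no minimal word is a suffix of another. Lemma 4 and Proposition 1 give the result, since multiplying $z$ by a constant does not change the order of the estimate. □

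## 3. Systems with Fixed Support

It remains to compute $\ell_\theta$. For weights $\mu_1,\dots,\mu_m$, define

$$(\mu_1*\cdots*\mu_m)(w)=\max_{w=v_1\cdots v_m}\ \prod_{i=1}^m\mu_i(v_i),\qquad S[\mu_1,\dots,\mu_m](k)=\sum_{|w|=k}(\mu_1*\cdots*\mu_m)(w),$$

where empty pieces are allowed. The functions $\phi_{ij}=\mu_i*\cdots*\mu_j$ for $i\le j$, and $\phi_{ij}=0$ for $i>j$, satisfy (5) for admissible $uv$. Thus $\mu_1*\cdots*\mu_m$ is the norm of a kernel, and Section 2 applies to it.

For a single weight $\mu$, apply Lemma 1 with $p=\mu$ to the kernel obtained from the scalar function $\phi\equiv1$. This kernel has one class. Hence there is $r(\mu)>0$ such that $\sum_{|w|=k}\mu(w)\asymp r(\mu)^k$. By (7), this remains true if the sum is restricted to the words which can follow a given word, or to those which can precede it.

Call $\mu$ *critical* if $r(\mu)=1$. In that case, let $P_k^\mu$ be the law proportional to $\mu$ on admissible words of length $k$. Let $I,I'$ be disjoint intervals of positions, and let $u,u'$ be admissible words of the corresponding lengths. Summing over the remaining letters gives

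$$P_k^\mu(I\text{ reads }u)\asymp\mu(u),\qquad P_k^\mu(I\text{ reads }u,\ I'\text{ reads }u')\lesssim\mu(u)\mu(u'). \tag{11}$$

Keeping a single piece, or summing over all the cuts, gives

$$\max_ir(\mu_i)^k\lesssim S[\mu_1,\dots,\mu_m](k)\lesssim\sum_{k_1+\dots+k_m=k}\ \prod_ir(\mu_i)^{k_i}. \tag{12}$$

A list is *normalized* if $\max_ir(\mu_i)=1$. If it has $h$ critical members, (12) gives $1\lesssim S(k)\lesssim k^{h-1}$. The next lemma splits such a list at any critical member.

**Lemma 5.** If the list is normalized and $\mu_i$ is critical, then

$$S[\mu_1,\dots,\mu_m]\asymp S[\mu_1,\dots,\mu_i]\;S[\mu_i,\dots,\mu_m].$$

*Proof:* Any two admissible words of length $k$ can be joined by a word of length at most $M$. The right side at $k$ is therefore at most a constant times $\sum_{l=0}^MS[\mu_1,\dots,\mu_m](2k+l)$. Lemma 3(ii) gives the lower bound.

For the upper bound, let $P=P_k^{\mu_i}$ and

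$$X=\frac{\mu_1*\cdots*\mu_i}{\mu_i},\qquad Y=\frac{\mu_i*\cdots*\mu_m}{\mu_i}.$$

Let $X^*(w)$ be the maximum of $X$ over the prefixes of $w$, and $Y^*(w)$ the maximum of $Y$ over its suffixes. Prolonging the piece assigned to $\mu_i$ shows that $X^*\asymp X$ and $Y^*\asymp Y$.

Let $\mathcal E(s,s')$ be the event that $X(u)>s$ and $Y(v)>s'$ for some factorization $w=uv$. Then

$$S[\mu_1,\dots,\mu_m](k)\lesssim E\max_{w=uv}X(u)Y(v)\le\int_0^\infty\!\!\int_0^\infty P(\mathcal E(s,s'))\,ds\,ds'.$$

On $\mathcal E(s,s')$, write $w=u_0v_0$, where $u_0$ is the shortest prefix with $X(u_0)>s$. Then $Y^*(v_0)>s'$. For fixed $u_0$, (11) bounds the probability of this by a constant times $P(w\text{ begins with }u_0)\,P(Y^*>s')$. The possible words $u_0$ are prefix-free, so

$$P(\mathcal E(s,s'))\lesssim P(X^*>s)\,P(Y^*>s').$$

Integration gives $EX^*\,EY^*$, which is of the required order. □

Two critical weights *resonate* if $\mu\asymp\mu'$. Otherwise they separate exponentially fast.

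**Lemma 6.** If the critical weights $\mu,\mu'$ do not resonate, then $r(\sqrt{\mu\mu'})<1$.

*Proof:* Put $\sigma=\sqrt{\mu\mu'}$ and $g=\sqrt{\mu/\mu'}$. The Cauchy–Schwarz inequality gives $r(\sigma)\le1$. Suppose that $r(\sigma)=1$, and work under $P_k^\sigma$.

For $s>1$, the prefixes at which $g$ first exceeds $s$ form a prefix-free set, on which $\sigma\le\mu/s$. By Lemma 1 and (11), such a prefix occurs with probability $O(1/s)$. The same holds for $1/g$, using $\mu'$.

Fix a nonempty admissible word $u$. Let $\Xi$ count its occurrences in $\lfloor k/|u|\rfloor$ disjoint intervals of length $|u|$. By (11), $E\Xi\to\infty$ and $E\Xi^2\lesssim E\Xi+(E\Xi)^2$. Hence, for large $k$, the word $u$ occurs with probability at least some $c>0$ which does not depend on $u$.

We can therefore fix $s$, independently of $u$, such that $u$ occurs in a word all of whose prefixes satisfy $1/s\le g\le s$. If $vu$ is such a prefix, then $g(u)\asymp g(vu)/g(v)\asymp1$. Thus $\mu\asymp\mu'$, a contradiction. □

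The following proposition gives the recursion for the order of growth.

**Proposition 3.** For a normalized list, $S(k)$ is of the order of a product with one factor $\psi(k)$ for each pair of successive critical members. Let $\mu,\mu'$ be such a pair, and let $\nu_1,\dots,\nu_q$ be the members between them.

(i) If $\mu,\mu'$ do not resonate, then $\psi(k)=k$.

(ii) If they resonate and $\nu_l\lesssim\mu$ for all $l$, then $\psi(k)=1$. This includes $q=0$.

(iii) Otherwise, there is a unique $\gamma>1$ for which the list $\tilde\nu_l=\mu^{1-\gamma}\nu_l^\gamma$ is normalized, and

$$\psi(k)=\big(k\;S[\tilde\nu_1,\dots,\tilde\nu_q](\ln k)\big)^{1/\gamma}.$$

*Proof:* Split the list at every critical member, using Lemma 5. The first and last parts have one critical member each, so they are of order $1$ by (12). It remains to prove that $S=S[\mu,\nu_1,\dots,\nu_q,\mu']$ is of order $\psi$.

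(i) By (12), $S(k)\lesssim k$. For the lower bound, put $f_s(w)=\mu(w_1\cdots w_s)\,\mu'(w_{s+1}\cdots w_k)$. With $r=r(\sqrt{\mu\mu'})<1$, we have

$$\sum_{|w|=k}f_s\asymp1,\qquad\sum_{|w|=k}\sqrt{f_sf_{s'}}\lesssim r^{s'-s}\quad(s<s').$$

Apply the inequality $\max_sf_s\ge\sum_sf_s-\sum_{s<s'}\sqrt{f_sf_{s'}}$ with $s,s'$ restricted to the multiples of an integer $D$. For a sufficiently large fixed $D$, summing over $w$ gives $S(k)\gtrsim k$.

(ii) Suppose now that $\mu\asymp\mu'$. The case $q=0$ is immediate. For $q\ge1$, put $R=(\nu_1/\mu)*\cdots*(\nu_q/\mu)$, and let $R^*(w)$ be the maximum of $R$ over the subwords of $w$. Then

$$\mu*\nu_1*\cdots*\nu_q*\mu'\asymp\mu R^*,\qquad S(k)\asymp ER^*,$$

where the expectation is under $P=P_k^\mu$. In case (ii) we have $1\le R^*\lesssim1$, which proves the statement.

(iii) Consider the kernel with norm $R$, together with the weight $p=\mu$. By (12), its growth rate is

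$$\rho(\theta)=\max_l\,r(\mu^{1-\theta}\nu_l^\theta).$$

This function is positive and log-convex, and $\rho(1)<1$.

Some weight $g=\nu_l/\mu$ is unbounded. Appending a bounded number of letters to a word with large $g$ gives a word $v$ such that $vv$ is admissible and $g(v^j)\ge2^j$ for all $j$. Hence $\rho(\theta)\to\infty$, so $\gamma$ exists and is unique.

Write $\tilde S=S[\tilde\nu_1,\dots,\tilde\nu_q]$. Proposition 1 gives

$$G(z)=\sum_{u:\,R(u)>z}\mu(u)\asymp z^{-\gamma}\tilde S(\ln z).$$

Let $z=\psi(k)$. Since $\tilde S$ is bounded below and grows at most polynomially, $\ln z\asymp\ln k$. Lemma 3(ii) then gives $G(z)\asymp1/k$.

A union bound and (11) give $P(R^*>s)\lesssim kG(s)$. Using $\gamma>1$ and the polynomial bound stated after Lemma 3, we obtain

$$ER^*\lesssim z+k\int_z^\infty G(s)\,ds\lesssim z+kzG(z)\sum_{j\ge0}e^{-(\gamma-1)j}(1+j)^D\lesssim z.$$

For the lower bound, let $\Xi$ count the intervals which read a minimal word for $R$ at level $z$. The minimal words longer than $k/2$ have total weight at most $\sum_{|u|>k/2}\mu(u)R(u)$, which is exponentially small. Lemma 4 and (11) therefore give $E\Xi\asymp kG(z)\asymp1$. By (11), the expected number of disjoint pairs of counted intervals is also bounded.

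Two distinct counted intervals cannot be nested, by minimality. If they overlap, they read $uv$ and $vu'$, with $u,v,u'$ nonempty. Since $R(v)\le z$,

$$z<R(vu')\lesssim R(v)R(u')\le zR(u'),$$

and so $R(u')\gtrsim1$. In a given word, the second interval is determined by its right endpoint. By (11), the expected number of overlapping pairs is thus at most a constant times

$$kG(z)\sum_{u'}\mu(u')R(u')\lesssim1.$$

Hence $E\Xi^2\lesssim1$, and $P(R^*>z)\ge(E\Xi)^2/E\Xi^2\gtrsim1$. This gives $ER^*\gtrsim z$. □

We can now state the main result.

**Proposition 4.** Suppose that the system has fixed support. Let $\theta>0$ and $\rho(\theta)>0$. There are real numbers $\beta_j(\theta)\ge0$, with sum at most $n-1$, such that

$$Z_\theta(k)\asymp\rho(\theta)^k\prod_{j=0}^{\lfloor n/2\rfloor-1}(\ln_jk)^{\beta_j(\theta)}.$$

If Assumption A also holds, then

$$Q(z)\asymp z^{-\kappa}\prod_{j=0}^{\lfloor n/2\rfloor-1}(\ln_{j+1}z)^{\beta_j(\kappa)}.$$

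The exponents are obtained by applying Proposition 3 to the lists in (14) below.

*Proof:* Some Boolean power of the common pattern, say the $D$-th, is idempotent. The consecutive blocks of $D$ modes form an irreducible and aperiodic chain, and $\ell_\theta(Dk)\asymp\ell_\theta(k)$ by Lemma 3. We may therefore assume that the pattern itself is idempotent. Its graph on $\{1,\dots,n\}$ is then transitive.

A *component* will mean a strongly connected component of this graph which contains a cycle. A *route* is a sequence of distinct components, each reachable from the previous one. By transitivity, all arcs inside a component are present. So are all arcs from a component to a later one on a route.

For a component $J$, let $g_J(w)$ be the largest gain along $w$ of a path which stays in $J$. Changing an endpoint of such a path changes its gain by a bounded factor. Hence $g_J$ is a weight. For $|w|\ge n$,

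$$\|\Phi(w)\|\asymp\max_{\text{routes }J_1,\dots,J_m}(g_{J_1}*\cdots*g_{J_m})(w). \tag{13}$$

Indeed, a path of this length follows a route, and fewer than $n$ of its arcs lie outside the components. Assigning their letters to neighbouring pieces gives the upper bound. Conversely, take an optimal path for each nonempty piece of a factorization. Redirect the last arc of each path, except the final one, to the start of the next path. This changes boundedly many factors and gives the lower bound.

By (12) and (13), $\rho(\theta)=\max_Jr(pg_J^\theta)$. Putting $\mu_J(w)=\rho(\theta)^{-|w|}p(w)g_J(w)^\theta$, we get

$$\ell_\theta(k)\asymp\max_{\text{routes }J_1,\dots,J_m}S[\mu_{J_1},\dots,\mu_{J_m}](k). \tag{14}$$

The lists without a critical member give exponentially small terms. The other lists are normalized.

We show by induction that, for a normalized list of length $m$, $S$ has the stated product form, with $\lfloor m/2\rfloor$ factors and exponent sum at most $m-1$. For $m=1$ we have $S\asymp1$. Consider a factor $\psi$ of Proposition 3, with $q\le m-2$ intermediate members. In cases (i) and (ii) it is $k$ or $1$. In case (iii), the induction hypothesis shows that it involves only $\ln_jk$ with $j\le\lfloor q/2\rfloor\le\lfloor m/2\rfloor-1$, and that its exponent sum is at most $q/\gamma$. In every case the exponent sum is at most $q+1$. The numbers $q+1$ add up to at most $m-1$, which completes the induction.

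Finally, $m\le n$. Among finitely many such products, the one with the lexicographically largest exponents is eventually the largest. This proves the first statement, and Proposition 2 gives the second. □

**Remark 1.** Suppose that the matrices are triangular with positive diagonals. Every weight in the recursion is then the product of $p$ and a function which is multiplicative over letters. Each $r(\cdot)$ is the spectral radius of a finite nonnegative matrix. The conditions $\mu\asymp\mu'$ and $\nu\lesssim\mu$ can be checked on the simple cycles of the chain.

## 4. Max-Plus Systems with Markovian Jumps

Consider

$$x_{k+1}=\big(A(y_k)\boxplus x_k\big)\vee\big(B(y_k)\boxplus u_k\big),\qquad u_k=kT+\delta_k, \tag{15}$$

where $x_0$ and the columns $B(y)$ have finite entries, and $|\delta_k|$ is bounded by a constant. The delay is $W_k=\max_ix_k^i-kT$. The smallest bound which holds at each time with probability at least $1-\varepsilon$ is

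$$t_\varepsilon=\inf\Big\{t:\ \sup_kP(W_k>t)\le\varepsilon\Big\}.$$

Following Kordonis et al. (2018), we pass to the Max-Product matrices $A'(y)=\exp(A(y)-T)$.

**Proposition 5.** Suppose that the matrices $A'(y)$ satisfy Assumption A. Then

$$\sup_kP(W_k>t)\asymp e^{-\kappa t}\ell_\kappa(t),\qquad t_\varepsilon=\frac1\kappa\Big(\ln\frac1\varepsilon+\ln\ell_\kappa\Big(\ln\frac1\varepsilon\Big)\Big)+O(1)\quad(\varepsilon\to0).$$

If they also have fixed support, then

$$t_\varepsilon=\frac1\kappa\Big(\ln\frac1\varepsilon+\sum_{j=0}^{\lfloor n/2\rfloor-1}\beta_j(\kappa)\ln_{j+2}\frac1\varepsilon\Big)+O(1).$$

*Proof:* The vector $\exp(x_k-kT)$ satisfies (3) with the matrices $A'(y)$, so Proposition 2 gives the tail. Let $t^*$ be the main term in the first formula for $t_\varepsilon$. Then $t^*\asymp\ln(1/\varepsilon)$. For fixed $c$ and small $\varepsilon$, Lemma 3 shows that the tail at $t^*+c$ is of order $e^{-\kappa c}\varepsilon$, with constants independent of $c$. Taking $c$ large, of either sign, gives $t_\varepsilon=t^*+O(1)$. The last formula follows from Proposition 4. □

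**Remark 2.** The first condition of Assumption A holds whenever $T$ exceeds the top Lyapunov exponent of the free Max-Plus system. Indeed, Fatou's lemma then gives a $k$ with $E[\ln\|\Phi'(y_0\cdots y_{k-1})\|\mid y_0=a]<0$ for every mode $a$. Hence $\max_aE[\|\Phi'(y_0\cdots y_{k-1})\|^\eta\mid y_0=a]<1$ for small $\eta$, and this maximum is submultiplicative in $k$. Thus, at every arrival rate below the maximum throughput, either the delays are bounded or Proposition 5 applies.

## 5. Examples

### 5.1 A Production System with Two Routes

**Example 1.** The three-machine system studied by Kordonis et al. (2018) has

$$A(1)=\begin{bmatrix}1&-\infty&-\infty\\2&2&-\infty\\4&4&1\end{bmatrix},\qquad A(2)=\begin{bmatrix}1&4&-\infty\\-\infty&2&-\infty\\2&5&1\end{bmatrix}.$$

The mode changes with probability $0.2$ at each step, and $T=2.5$. The support is not fixed.

Start the free system at zero. By induction, $x^1-x^2=2$ after mode 2, and $x^1<x^2$ after mode 1. Hence, after the first step, $\max(x^1,x^2)$ increases by $4$ when mode 2 follows mode 1, and by $2$ otherwise. The third coordinate exceeds this maximum by at most $3$. Thus $\max_ix_k^i$ equals $2k$ plus the number of mode changes, up to a bounded error. It follows that

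$$Z_\theta(k)\asymp\big(0.8\,e^{-\theta/2}+0.2\,e^{\theta/2}\big)^k.$$

So $\kappa=\ln16$, and Proposition 5 gives $\sup_kP(W_k>t)\asymp16^{-t}$.

### 5.2 A Production Line with Nested Resonances

**Example 2.** Fix $0<\kappa_0<\dots<\kappa_q$. Consider $n=2q+1$ machines in series, fed with period $T=q+2$. Each job carries independent signs $\zeta_0,\dots,\zeta_q\in\{-1,1\}$ with $P(\zeta_j=1)=1/(1+e^{\kappa_j})$, and different jobs are independent. Then $Ee^{\theta\zeta_j}<1$ for $0<\theta<\kappa_j$, and $Ee^{\kappa_j\zeta_j}=1$.

The processing time on machine $i$ is

$$s_i=T+\zeta_0+\dots+\zeta_{d(i)},\qquad d(i)=\min(i-1,\,n-i).$$

Thus the line is symmetric about its middle machine. The departure times satisfy (15), with $A_{ij}=s_j+\dots+s_i$ for $j\le i$, $A_{ij}=-\infty$ for $j>i$, and $B_i=A_{i1}$.

Let $\xi_j(w)$ be the exponential of the sum of $\zeta_j$ along $w$. Machine $i$ is a component with weight $\xi_0\cdots\xi_{d(i)}$, so $\kappa=\kappa_0$. In (14), the route through all the machines dominates the others. Let $S_j$ be the function $S$ of the list

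$$p\;\xi_0^{\kappa_0}\cdots\xi_{j-1}^{\kappa_{j-1}}\,(\xi_j\cdots\xi_{d(i)})^{\kappa_j},\qquad j<i\le n-j.$$

Then $\ell_\kappa\asymp S_0$ and $S_q\asymp1$. For $j<q$, only the two ends of the list are critical, and they coincide. Proposition 3(iii) applies with $\gamma=\kappa_{j+1}/\kappa_j$ and gives

$$S_j(k)\asymp\big(k\,S_{j+1}(\ln k)\big)^{\kappa_j/\kappa_{j+1}}.$$

Consequently,

$$\sup_kP(W_k>t)\asymp e^{-\kappa_0t}\;t^{\kappa_0/\kappa_1}(\ln t)^{\kappa_0/\kappa_2}\cdots(\ln_{q-1}t)^{\kappa_0/\kappa_q},\qquad t_\varepsilon=\sum_{j=0}^q\frac1{\kappa_j}\ln_{j+1}\frac1\varepsilon+O(1).$$

Already with three machines, every power $t^\beta$ with $0<\beta<1$ occurs.

For $n=2q+2$, insert next to the middle machine a copy of it which uses an independent copy of $\zeta_q$. Proposition 3(i) then gives $S_q(k)\asymp k$, which adds the factor $(\ln_qt)^{\kappa_0/\kappa_q}$. Hence the number $\lfloor n/2\rfloor$ in Proposition 4 is attained for every $n$.

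### 5.3 A System with Mode-Dependent Support

The last example shows that Proposition 4 needs the assumption of fixed support.

**Example 3.** Let the modes $a,b,\#$ be independent and equally likely. For a word $v=a^{n_0}ba^{n_1}\cdots ba^{n_q}$, put $\tau(v)=\min(q,n_0,\dots,n_q)$. Consider four coordinates with the following arcs.

| Mode | Arcs of gain $1$ | Arcs of gain $1/2$ |
|---|---|---|
| $a$ | loops at $1,2,4$ | loop at $3$ |
| $b$ | loops at $2,4$; arcs $2\to3$ and $3\to4$ | loop at $1$ |
| $\#$ | all arcs from $\{1,3,4\}$ to $\{1,2,3\}$ | none |

The largest gain over a word $v$ enclosed between two letters $\#$ is $2^{-\tau(v)}$.

Take two copies of this system and a ninth coordinate, with loops of gain $1$ in modes $a$ and $b$. In mode $\#$, add arcs of gain $1$ from $\{1,3,4\}$ in the first copy to the ninth coordinate, and from it to $\{1,2,3\}$ in the second copy. A path can use the ninth coordinate to bypass one enclosed word. For $w=v_0\#v_1\#\cdots\#v_N\#v_{N+1}$ with $N\ge1$, the norm is therefore

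$$\prod_{i=1}^N2^{-\tau(v_i)}\ \max_{1\le i\le N}2^{\tau(v_i)}.$$

Words with fewer than two letters $\#$ have norm $1$.

Choose $\lambda\in(1/3,1/2)$ such that $\pi(v)=\lambda^{|v|+1}2^{-\tau(v)}$ is a probability law on the words over $\{a,b\}$. This is possible because the total mass is below $1$ at $\lambda=1/3$. It tends to infinity as $\lambda\uparrow1/2$, since $\tau=0$ on words beginning with $b$. Now multiply all the matrices by $3\lambda$.

Under $\pi$, the length has an exponential tail. The shortest word with $\tau\ge j$ has length $j(j+2)$. Hence $\pi(\tau\ge j)=e^{-\Theta(j^2)}$. The maximum of $2^\tau$ over $N$ independent samples is thus $e^{\Theta(\sqrt{\ln N})}$, both in mean and with probability tending to one. It follows that

$$\sum_{j\le k}Z_1(j)=k\,e^{\Theta(\sqrt{\ln k})}.$$

For the upper bound, sum over $N\le k$ and note that the sums over $v_0$ and $v_{N+1}$ converge. For the lower bound, take $v_0,v_{N+1}$ empty and $\delta k\le N\le2\delta k$. For small $\delta$, the law of large numbers keeps the total length below $k$. Hence $\rho(1)=1$, and Lemma 3(ii) gives $\ell_1(k)=e^{\Theta(\sqrt{\ln k})}$.

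It remains to check Assumption A. The products are unbounded because $3\lambda>1$. In $\sum_kZ_{1/2}(k)$, each enclosed word which is not bypassed contributes the factor $\sum_v\sqrt{3^{-|v|-1}\pi(v)}$. This is less than $1$ by the Cauchy–Schwarz inequality, since the two laws differ. The bypassed word and the two end words contribute finite factors. So the series converges, and $\rho(1/2)<1$. Proposition 2 gives

$$Q(z)=z^{-1}e^{\Theta(\sqrt{\ln\ln z})}.$$

This correction is smaller than every positive power of $\ln z$ and larger than every power of $\ln\ln z$. It is therefore not of the form given in Proposition 4.

## 6. Conclusion

Under Assumption A, the tail of a Max-Product system with Markovian jumps and a bounded positive input is determined, up to constant factors, by one moment of the free system. For fixed support, the order of that moment is given by a finite recursion over the bottlenecks. Resonance produces non-integer powers and iterated logarithms, with at most $\lfloor n/2\rfloor$ factors. The corresponding Max-Plus delay bounds are determined up to an additive constant.

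The multiplicative constants have not been identified. For mode-dependent support, it also remains open whether $\ln\ell_\theta(k)/\ln k$ always converges.
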